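\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\lu}{l_{\alpha,usq}}
\newcommand{\Hl}{\mathcal{H}_{lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cost Sensitive Learning with Exact Robustness to Symmetric Label Noise from Finite Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study binary classification with unequal costs when labels are flipped at an unknown rate $\rho<1/2$. The main theorem of Tripathi and Hemachandra states that regularized minimization of the $\alpha$-weighted $\gamma$-uneven margin squared loss over linear classifiers is noise robust. We first show that this holds only for $\alpha=1/2$, $\gamma=1$. We then repair it for all $\alpha$ and $\gamma$ by normalizing the risk, which leads to a generalized eigenvalue problem.

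Robustness theorems of this kind concern population minimizers. Our main result gives exact robustness to the classifier that is actually trained. We construct a learner that is told nothing about $\rho$, reads finitely many examples, approximates the repaired classifier to accuracy $\varepsilon$, and has \emph{exactly the same output distribution at every noise rate}. In fixed dimension, when the optimal clean risk is below an explicit threshold, its expected sample size is of order $(1-2\rho)^{-2}(\varepsilon^{-2}+\log\log\frac{16}{1-2\rho})$. Neither term can be improved in general, even without robustness, and no useful learner with a bounded sample size is exactly robust. A second scheme achieves exact robustness for the weighted $0$-$1$ loss over any VC class.
\end{abstract}

\section{Introduction}
We want cost sensitive predictions from training labels that have been flipped independently with a common probability $\rho$. What can be promised depends on what the learner has, and there are three situations.

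In \textit{case 1}, $\rho$ is known, or an assumption on the data identifies it. The loss can then be corrected, and the clean optimum is recovered in the limit.

In \textit{case 2}, $\rho$ is unknown but the whole corrupted distribution is available. One asks for a \emph{robust} scheme, whose clean risk does not depend on $\rho$. Theorem~1 of Tripathi and Hemachandra \cite{th} asserts this for a cost sensitive squared loss $\lu$ with linear classifiers.

In \textit{case 3}, $\rho$ is unknown and only examples are available. Existing methods are then robust up to a sampling error that depends on $\rho$. Indeed, \cite{th} attribute the failures of robustness in their experiments to finite samples. We show that robustness can be exact in this case too.

\medskip\noindent\textbf{Contributions}
\begin{itemize}
\item[$\bullet$] Show that Theorem 1 of \cite{th} holds if and only if $\lu$ is the ordinary squared loss (Theorem~\ref{thm:neg}).
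\item[$\bullet$] Give a closed form linear classifier, based on the same loss, that is robust for all $\alpha$, $\gamma$ and every regularization level (Theorem~\ref{thm:pop}).
\item[$\bullet$] Learn this classifier from finitely many examples with an output distribution that does not depend on $\rho$ (Theorem~\ref{thm:main}, the main result).
\item[$\bullet$] Obtain the same invariance for the weighted $0$-$1$ loss over any VC class (Theorem~\ref{thm:vc}).
\item[$\bullet$] Prove that the sample size must be unbounded, and that its dependence on $\rho$ and on the accuracy is optimal (Propositions~\ref{prop:fixed} and~\ref{prop:lower}).
\end{itemize}

\begin{remark}
In \cite{th}, $\rho$ is viewed as the move of an adversary. Against our learners, this move affects only the amount of data and time used. No test applied to the trained classifier can tell $\rho=0$ from $\rho=0.499$.
\end{remark}

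\noindent\textbf{Related work}
Convex potentials are not robust with linear classifiers \cite{ls}. With equal costs, the $0$-$1$ and squared losses \cite{ms}, symmetric losses \cite{gms} and the unhinged loss \cite{vmw} are robust. Symmetric losses can be built by normalizing each example's loss \cite{ma}; see also \cite{pcg}. Our normalization adapts that idea to the whole risk. Known noise rates are handled in \cite{nat}. The conditions under which the rates or the Bayes classifier can be identified are studied in \cite{bla,bm}. Balanced error and AUC \cite{men}, the controlled discovery rate \cite{sco} and peer losses \cite{lg} can be optimized without the rates. Nearly minimax finite sample bounds for noise-ignorant ERM appear in \cite{zhu}. The exact invariances in this literature hold at the population level. We know of no earlier nontrivial learner whose output distribution is the same for all $\rho\in[0,1/2)$.

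We use Bernoulli factories, which simulate an $f(p)$-coin exactly from a $p$-coin \cite{ko,np,hub,pls}. The idea of using them to make an approximate guarantee exact comes from mechanism design \cite{dhkn}. Our function is the direction $\mu/\|\mu\|$ of a mean vector, and noise can push $\mu$ arbitrarily close to the singularity at $0$. The main new step is to amplify $\mu$ without changing its direction (Lemma~\ref{lem:amp}).

\medskip\noindent\textbf{Organization}
Section~\ref{sec:neg} has the negative results. Sections~\ref{sec:pos} and~\ref{sec:vc} present the two schemes, Section~\ref{sec:low} gives lower bounds, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplementary material.

\medskip\noindent\textbf{Notations}
Let $D$ be a distribution of $(X,Y)$ with $X$ in the unit ball of $\mathbb R^n$ and $Y\in\{-1,1\}$, and let $\eta(x)=P(Y=1\mid x)$. Flipping labels at rate $\rho$ gives $(X,\tilde Y)\sim D_\rho$. With $s=1-2\rho$, we have $\tilde\eta=s\eta+\rho$ and
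\begin{equation}\label{eq:scale}
E[\tilde Y\Phi(X)]=s\,E[Y\Phi(X)]\quad\text{for every bounded }\Phi .
\end{equation}
Call $D$ \emph{informative} unless $\eta=1/2$ almost surely. Let $D^{+}$ and $D^{-}$ be the point masses at $(0,1)$ and $(0,-1)$. The class $\Hl$ consists of the functions $f(x)=\ip{w}{\bar x}$, where $\bar x=(x,1)$, and we put $\|f\|=\|w\|$. As in the proof of Theorem 1 of \cite{th}, $w$ is penalized and not constrained. Finally, $\Lambda(r)=\log\log(16/r)$ for $0<r\le1$.

\subsection{Background on losses and robustness}
For $\alpha\in(0,1)$ the weighted $0$-$1$ risk is
\[
R_{D,\alpha}(f)=(1-\alpha)P(Y=1,f(X)\le0)+\alpha P(Y=-1,f(X)>0).
\]
For $\gamma,\lambda>0$, the uneven margin squared loss \cite{sc12} and its regularized risk are
\begin{align*}
\lu(t,y)&=(1-\alpha)\mathbf 1_{\{y=1\}}(1-t)^2+\frac\alpha\gamma\mathbf 1_{\{y=-1\}}(1+\gamma t)^2,\\
L_D(f)&=E_D[\lu(f(X),Y)]+\lambda\|f\|^2 .
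\end{align*}
Let $f^*_D$ minimize $L_D$ over $\Hl$, and put $L^*=L_D(f_D^*)$.

\begin{definition}[Robustness \cite{ms,th}]
A scheme $D\mapsto f_D$ is robust if $R_{D,\alpha}(f_{D_\rho})=R_{D,\alpha}(f_D)$ for all $D$ and all $\rho\in[0,1/2)$.
\end{definition}

A \emph{learner} reads i.i.d.\ examples one at a time, may randomize, decides when to stop, and returns a classifier. It is given neither $\rho$ nor a bound on it.

\begin{definition}[Perfect robustness]
A learner is perfectly robust if, for every $D$, the distribution of its output on examples from $D_\rho$ is the same for all $\rho\in[0,1/2)$.
\end{definition}
For such a learner, $R_{D,\alpha}$ and every other clean performance measure have the same distribution with and without noise.

We use two known facts.
\begin{itemize}
\item[(F1)] The average of $t$ i.i.d.\ vectors in the unit ball of a separable Hilbert space is within $(1+\sqrt{2\log(1/\delta)})/\sqrt t$ of its mean with probability at least $1-\delta$. This follows from McDiarmid's inequality.
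\item[(F2)] For $K>1$ and $\theta\in(0,1)$, there is an algorithm that turns i.i.d.\ $p$-coins into an exact $Kp$-coin for every unknown $p$ with $Kp\le1-\theta$. It uses at most $9.5K/\theta$ coins in expectation \cite{hub}.
\end{itemize}

\section{$(\lu,\Hl)$ and fixed sample learners need not be noise robust}\label{sec:neg}
Theorem 1 of \cite{th} states that $D\mapsto f_D^*$ is robust.

\begin{example}
Take $D=D^+$, $\alpha=0.9$ and $\rho=0.2$. For all $\gamma$ and $\lambda$, the sign of $f^*_{D_\rho}(0)$ is that of $\tilde\eta-\alpha=-0.1$, while $f_D^*(0)>0$. Their clean risks are $0.1$ and $0$.
\end{example}

The error is in the expansion of the corrupted risk in Section A.1 of \cite{th}. The label is flipped inside the squares, but the class weights and $\gamma$ stay attached to the clean label. The proofs of their Lemma 2 and Theorem 2 use the same expansion. The next result, proved in Section~\ref{app:neg}, gives the exact range of validity.

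\begin{theorem}\label{thm:neg}
Fix $\lambda>0$ and $\rho\in(0,1/2)$. Then $R_{D,\alpha}(f^*_{D_\rho})=R_{D,\alpha}(f^*_D)$ for every $D$ if and only if $\alpha=1/2$ and $\gamma=1$.
\end{theorem}

Since $D_\rho$ could itself be the clean distribution, for other $(\alpha,\gamma)$ no scheme ignorant of $\rho$ always reproduces the predictions of $f^*_D$. Any repair must therefore change the target.

Finite samples pose a second obstacle, whatever the loss. A proof is in Section~\ref{app:fixed}.

\begin{proposition}\label{prop:fixed}
Suppose a learner reads at most $m$ examples, and for every $D$ its expected clean risk is the same at $m+1$ distinct noise rates. Then it does no better than when all training labels are replaced by fair coins. In particular, its expected risk is at least $\alpha(1-\alpha)$ on $D^+$ or on $D^-$.
\end{proposition}

\section{Normalized $(\lu,\Hl)$ is robust}\label{sec:pos}
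We minimize $L_D(f)/(L_D(f)+L_{D_1}(f))$, where $D_1$ is $D$ with every label flipped. To solve this problem, put
\[
\phi_+(x)=\sqrt{1-\alpha}\,(\bar x,-1),\qquad \phi_-(x)=\sqrt{\alpha/\gamma}\,(\gamma\bar x,1),\qquad \Phi=\phi_-\phi_-^T-\phi_+\phi_+^T,
\]
and define the matrices of order $n+2$
\[
B=E[\phi_+\phi_+^T+\phi_-\phi_-^T]+2\lambda\,\mathrm{diag}(1,\dots,1,0),\qquad M=E[Y\Phi(X)].
\]
For $z=(w,1)$ we have $L_D(f)=\frac12z^T(B-M)z$, and the denominator is $z^TBz$. Let $f_D^\circ$ be given by the top eigenvector of $Mz=\vartheta Bz$, scaled to the form $(w,1)$. If the top eigenvalue is not simple, or this scaling is impossible, set $f_D^\circ=0$. Write
\[
a=1-\alpha,\quad b=\alpha\gamma,\quad c=\frac{\min(a,b)}{a+b},\quad \sigma=\frac{ab}{a+b}\Big(1+\frac1\gamma\Big)^2,\quad \kappa=c\sigma .
\]

\begin{theorem}\label{thm:pop}
For all $\alpha,\gamma,\lambda,D$ and $\rho<1/2$, we have $f^\circ_{D_\rho}=f^\circ_D$. If $L^*<\kappa$, then $f_D^\circ$ is the unique minimizer of the normalized risk, and
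\[
L_D(f_D^\circ)\le \frac{L^*}{1-L^*/\kappa}.
\]
If $\alpha=1/2$ and $\gamma=1$, then $f_D^\circ$ is a positive multiple of $f_D^*$.
\end{theorem}
A proof is in Section~\ref{app:pop}. The last assertion shows that the scheme extends the valid case of the theorem of \cite{th}. The bound also controls the true cost, since $R_{D,\alpha}\le\max(1,\gamma)L_D$.

\subsection{A perfectly robust classifier from corrupted data \& its performance}
The classifier $f_D^\circ$ depends on the labels only through the direction of $M$. The direction of an empirical mean has a distribution that depends on $\rho$, so we need a different estimator. We first amplify a small mean while keeping the vector bounded. Clipping a sum would bias the direction. Shrinking each summand according to the \emph{other} summands does not.

\begin{lemma}\label{lem:amp}
Let $Z_1,\dots,Z_t$ be i.i.d.\ in the unit ball of a separable Hilbert space, with mean $\mu$. Put $S=\sum_iZ_i$, $\varphi(u)=(1-\|u\|/(2\sqrt t))_+$ and
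\[
V=\frac1{\sqrt t}\sum_{i=1}^tZ_i\,\varphi(S-Z_i).
\]
Then $\|V\|\le1$ always, and $EV=g\sqrt t\,\mu$ for a scalar $g\ge\big(1-\frac12\sqrt{1+t\|\mu\|^2}\big)_+$.
\end{lemma}

Once the mean is bounded away from zero, its length can be divided out exactly.

\begin{lemma}\label{lem:sign}
There is a sequential procedure with the following property. It is given unit vectors $u_1,\dots,u_q$ of a separable Hilbert space, and it reads i.i.d.\ vectors from the unit ball with an unknown mean $\mu\ne0$. It halts almost surely and returns independent signs $\xi_1,\dots,\xi_q\in\{-1,1\}$ with
\[
E\xi_j=\frac{\ip{u_j}{\mu}}{20\,\|\mu\|}.
\]
The expected number of vectors read is at most $T=C\|\mu\|^{-2}(q+\Lambda(\|\mu\|))$, where $C$ is absolute. The vectors are used only through inner products, at most $CT^2$ of them in expectation.
\end{lemma}
The lemmas are proved in Sections~\ref{app:amp} and~\ref{app:sign}. The joint distribution of the signs is determined by $\mu/\|\mu\|$, so by \eqref{eq:scale} label noise cannot affect it.

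To ensure that $\mu\neq0$, we append the Gaussian feature map $\Gamma$, for which $\ip{\Gamma(x)}{\Gamma(x')}=e^{-\|x-x'\|^2/2}$. We have
\[
\|E[Y\Gamma(X)]\|^2=E_{v\sim N(0,I)}\big|E[Ye^{i\ip vX}]\big|^2 .
\]
By uniqueness of Fourier transforms, this is positive for every informative $D$. Matrices carry the Frobenius inner product, and $\|\Phi(x)\|_F\le b_0:=3a+(\alpha/\gamma)(2\gamma^2+1)$.

\begin{algorithm}[!htbp]
\caption{Perfectly robust cost sensitive linear classifier}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} A stream of corrupted examples; $\alpha,\gamma,\lambda$; an integer $m$.
\Statex \textbf{Output:} $\hat f\in\Hl$.
\State Compute the empirical version $\hat B$ of $B$ from the features of $m$ examples.
\State Map each later example to $Z=\tilde y\,(\Phi(x)/b_0,\Gamma(x))/\sqrt2$.
\State With one call to Lemma~\ref{lem:sign}, obtain $m$ signs for each of the $(n+2)^2$ matrix coordinates.
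\State Average the signs in each coordinate and symmetrize to get a matrix $\hat M$.
\State Return the classifier defined from $(\hat M,\hat B)$ as $f^\circ_D$ is defined from $(M,B)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $\gamma,\lambda>0$.
\begin{enumerate}
\item[(i)] For every $m$, Algorithm~\ref{alg} is perfectly robust. Its expected sample size is finite for every informative $D$ and every $\rho<1/2$.
\item[(ii)] If $f_D^\circ\ne0$, then $\hat f\to f_D^\circ$ in probability as $m\to\infty$.
\item[(iii)] There are constants $C_1,C_2$, depending only on $\alpha,\gamma,\lambda$, with the following property. Let $\varepsilon,\delta\in(0,1)$ and $m=\lceil C_1n^2\varepsilon^{-2}\log(2/\delta)\rceil$. If $L^*\le\kappa/2$, then for every $\rho<1/2$, with probability at least $1-\delta$,
\[
\|\hat f-f_D^\circ\|\le\varepsilon\qquad\text{and}\qquad L_D(\hat f)\le\frac{L^*}{1-L^*/\kappa}+\varepsilon .
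\]
The expected sample size is at most
\begin{equation}\label{eq:cost}
\frac{C_2}{(1-2\rho)^2}\left(\frac{n^4\log(2/\delta)}{\varepsilon^2}+\log\log\frac{16}{1-2\rho}\right).
\end{equation}
\end{enumerate}
\end{theorem}
A proof is in Section~\ref{app:main}. Unlike Theorem 2 of \cite{th}, the risk bound has no term involving $\rho$. The computation consists of one eigenvalue problem and, in expectation, a number of inner products and coin tosses at most quadratic in \eqref{eq:cost}.

\begin{remark}
The proofs of (i) and (ii) apply to any scheme that is a continuous function of finitely many bounded moments of $X$ and of the direction of $E[Y\Phi(X)]$, for a bounded finite dimensional $\Phi$. This gives perfectly robust versions of the least squares classifier of \cite{ms} and of the linear mean classifier of \cite{vmw}.
\end{remark}

\section{A perfectly robust scheme for the weighted $0$-$1$ loss}\label{sec:vc}
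Minimization of the weighted $0$-$1$ risk is not robust \cite{th}. Normalization and Lemma~\ref{lem:sign} apply to this loss as well. Let $\mathcal F$ be a class of classifiers of finite VC dimension, with the usual measurability conventions. Put
\[
R^*=\inf_{h\in\mathcal F}R_{D,\alpha}(h),\qquad K_\alpha=\frac{2\,|2\alpha-1|}{\min(\alpha,1-\alpha)^2}.
\]

\begin{theorem}\label{thm:vc}
For all $\varepsilon,\delta\in(0,1)$ there is a perfectly robust learner that, for every informative $D$ and every $\rho<1/2$, returns $\hat h\in\mathcal F$ with
\[
R_{D,\alpha}(\hat h)\le R^*+K_\alpha (R^*)^2+\varepsilon
\]
with probability at least $1-\delta$. Its expected sample size is at most $Cs^{-2}\Lambda(s)$, where $C$ depends on $D,\mathcal F,\alpha,\varepsilon,\delta$ but not on $\rho$. For linear classifiers and $\alpha\ne1/2$, the guarantee is unattainable with any constant smaller than $K_\alpha$, even by learners that are not robust.
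\end{theorem}
A proof is in Section~\ref{app:vc}. If $\alpha=1/2$ or $R^*=0$, the learner comes within $\varepsilon$ of the best classifier in $\mathcal F$.

\section{Comparison with the sample size of arbitrary learners}\label{sec:low}
Both terms of \eqref{eq:cost} are needed even if robustness is not required. Part (b) below is a form of Farrell's bound for sequential tests of a sign \cite{far}. We prove both parts in Section~\ref{app:lower}.

\begin{proposition}\label{prop:lower}
Let $N$ be the number of examples read by a learner.
\begin{enumerate}
\item[(a)] Let $\alpha=1/2$, $\gamma=1$, $\lambda,\varepsilon\le1/10$ and $\delta\le1/4$. Suppose that $P(\|\hat f-f^\circ_D\|\le\varepsilon)\ge1-\delta$ whenever $L^*\le\kappa/2$ and $\rho<1/2$. Then for some such $D$ and all $\rho$, we have $EN\ge c_0s^{-2}\varepsilon^{-2}\log(1/\delta)$, where $c_0>0$ is absolute.
\item[(b)] Suppose that on both $D^+$ and $D^-$, for every $\rho<1/2$, the learner labels $x=0$ correctly with probability at least $3/4$. This holds for the learners in (a). Then on $D^+$,
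\[
\limsup_{s\to0}\frac{s^2\,EN}{\log\log(1/s)}\ge\frac1{16}.
\]
Moreover, when $X=0$ and the labels are fair coins, $P(N=\infty)\ge1/4$.
\end{enumerate}
\end{proposition}
The last assertion explains why halting is promised only for informative $D$.

\section{Discussion}\label{sec:disc}
The robustness claimed in \cite{th} fails whenever the loss is asymmetric, and normalizing the risk restores it. If the learner may choose when to stop, robustness holds exactly for the trained classifier, and noise costs only extra data and time.

The results have limits. We have not optimized the constants, which are large, and we report no experiments. The risk bounds of Section~\ref{sec:pos} need $L^*$ below the stated thresholds. We do not know the best dependence on $n$ in \eqref{eq:cost}, and the learner of Theorem~\ref{thm:vc} has a cost exponential in the VC dimension.

Lemma~\ref{lem:sign} also applies to class conditional noise with rates $\rho_++\rho_-<1$. For two independent examples and $\|\Phi\|\le1$, the vector $\frac14(\tilde Y-\tilde Y')(\Phi(X)-\Phi(X'))$ has mean $\frac12(1-\rho_+-\rho_-)\mathrm{Cov}(Y,\Phi(X))$. So the direction of a nonzero covariance can be estimated with a distribution that depends on neither rate. We leave open whether perfect robustness is possible when the rate changes over time.

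\newpage
\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:pop}}\label{app:pop}
Noise leaves $B$ unchanged and replaces $M$ by $sM$ with $s>0$. The eigenspaces and their order are preserved, so $f^\circ_{D_\rho}=f^\circ_D$.

Let $A=(B-M)/2\succeq0$ and write $z=(w,z_0)$. For every real $t$, we have $a(t-z_0)^2+b(t+z_0/\gamma)^2\ge\sigma z_0^2$. Hence
\begin{equation}\label{eq:B}
z^TBz\ge\sigma z_0^2+2\lambda\|w\|^2 ,
\end{equation}
and $B$ is positive definite. If $z_0=0$, then since $c\le1/2$,
\begin{equation}\label{eq:A}
z^TAz\ge\min(a,b)E\ip w{\bar X}^2+\lambda\|w\|^2\ge c\,z^TBz .
\end{equation}
Let $\theta_1\le\theta_2\le\cdots$ be the eigenvalues of $Az=\theta Bz$. Those of $(M,B)$ are $1-2\theta_i$, with the same eigenvectors. Let $z^*=(w^*,1)$ represent $f_D^*$. Its Rayleigh quotient, the Courant--Fischer theorem, \eqref{eq:B} and \eqref{eq:A} give
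\begin{equation}\label{eq:gap}
0\le\theta_1\le L^*/\sigma,\qquad\theta_2\ge c .
\end{equation}
Suppose $L^*<\kappa$. Then $\theta_1<c$, so $\theta_1$ is simple, and by \eqref{eq:A} its eigenvector has $z_0\ne0$. Scaled to $z^\circ=(w^\circ,1)$, it uniquely minimizes the normalized risk.

Put $u=z^\circ-z^*$ and $r=L_D(f_D^\circ)-L^*$. The last coordinate of $u$ is zero, so optimality of $z^*$ gives $u^TAz^*=0$. Therefore
\[
r=u^TAu=u^TAz^\circ=\theta_1u^TBz^\circ .
\]
By Cauchy--Schwarz and \eqref{eq:A},
\[
r^2\le\theta_1\,(u^TBu)\,(\theta_1z^{\circ T}Bz^\circ)\le\theta_1\,\frac rc\,L_D(f_D^\circ).
\]
So $r\le(L^*/\kappa)L_D(f_D^\circ)$, which rearranges to the stated bound.

Finally, let $\alpha=1/2$ and $\gamma=1$, so that $\kappa=1/2$. Put $g=E[Y\bar X]$ and $Q=E[\bar X\bar X^T]+2\lambda I$. Then $z^TMz=2z_0\ip wg$ and $z^TBz=z_0^2+w^TQw$. If $g=0$, both classifiers are zero. Otherwise
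\begin{equation}\label{eq:sym}
w^*=Q^{-1}g,\qquad w^\circ=\frac{Q^{-1}g}{\sqrt{g^TQ^{-1}g}},\qquad L^*=\frac{1-g^TQ^{-1}g}2 ,
\end{equation}
which proves the last assertion.\qed

\subsection{Proof of Lemma~\ref{lem:amp}}\label{app:amp}
Write
\[
\sqrt t\,V=S\varphi(S)+\sum_iZ_i\big(\varphi(S-Z_i)-\varphi(S)\big).
\]
The first term has norm at most $\max_{r\ge0}r(1-r/(2\sqrt t))=\sqrt t/2$. Since $\varphi$ is $1/(2\sqrt t)$-Lipschitz, so does the second. Hence $\|V\|\le1$.

As $Z_i$ is independent of $S-Z_i$, we get $EV=g\sqrt t\,\mu$ with $g=E\varphi(S-Z_1)\ge0$. Also $E\|S-Z_1\|^2\le t+t^2\|\mu\|^2$, so
\[
g\ge1-\frac{E\|S-Z_1\|}{2\sqrt t}\ge1-\tfrac12\sqrt{1+t\|\mu\|^2}.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:sign}}\label{app:sign}
Every step uses fresh vectors, and $C$ denotes absolute constants. Let $j_*$ be the least integer with $4\cdot2^{-j_*}\le\|\mu\|$. Then $4^{j_*}\le64\|\mu\|^{-2}$ and $\log(j_*+2)\le C\Lambda(\|\mu\|)$.

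\medskip\noindent\emph{Step 1: a rough estimate of $\|\mu\|$.}
We use a standard stopping rule for relative error, in the spirit of \cite{dklr,msa}. For an integer $j_0\ge0$ and $\delta\le1/16$, the routine $\mathrm{Pilot}(j_0,\delta)$ visits the levels $j=j_0,j_0+1,\dots$. At level $j$ it computes the average $\bar Z$ of
\[
\Big\lceil4^j\big(1+\sqrt{2\log(1/\delta_j)}\big)^2\Big\rceil\ \text{vectors},\qquad \delta_j=\frac{\delta}{2(j-j_0+1)^2}.
\]
If $\|\bar Z\|\ge3\cdot2^{-j}$, it stops and returns $J=j$ and $\hat r=\|\bar Z\|\le1$.

By (F1), level $j$ has $\|\bar Z-\mu\|>2^{-j}$ with probability at most $\delta_j\le1/32$. At a level $j\ge j_*$, the routine stops unless this deviation occurs. With $j_1=\max(j_0,j_*)$, it follows that
\begin{equation}\label{eq:tail}
P(J\ge j_1+l)\le32^{-l}\qquad(l\ge0).
\end{equation}
Summing geometric series gives $E\hat r^{-2}\le E4^J\le C4^{j_1}$, and the expected number of vectors read is at most
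\begin{equation}\label{eq:pilot}
C\,4^{j_1}\log\frac{j_1-j_0+2}{\delta}.
\end{equation}
Since $\sum_j\delta_j\le\delta$, with probability at least $1-\delta$ no visited level deviates. In that event $|\hat r-\|\mu\||\le2^{-J}\le\hat r/3$, so
\begin{equation}\label{eq:good}
\tfrac23\hat r\le\|\mu\|\le\tfrac43\hat r\qquad\text{and}\qquad J\ge j_*-1 .
\end{equation}

The procedure begins with one run of $\mathrm{Pilot}(0,1/(16q))$ and records its final level $J_0$. In Steps 2 and 3 we condition on an \emph{arbitrary} value of $J_0$.

\medskip\noindent\emph{Step 2: amplification.}
To produce one copy of a vector $V$, run $\mathrm{Pilot}(J_0,1/16)$ and then apply Lemma~\ref{lem:amp} to $t=\lfloor\hat r^{-2}\rfloor$ fresh vectors. The pilot is rerun for every copy, so the copies are i.i.d.\ and lie in the unit ball.

Whatever the pilot returns, the conditional mean of $V$ is a nonnegative multiple of $\mu$. We have $\hat r^{-2}/2\le t\le\hat r^{-2}$. So under \eqref{eq:good}, $\sqrt2/3\le\sqrt t\,\|\mu\|\le4/3$, and Lemma~\ref{lem:amp} gives $g\ge1/6$. Hence $v=EV$ satisfies
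\begin{equation}\label{eq:v}
\frac v{\|v\|}=\frac\mu{\|\mu\|},\qquad\|v\|\ge\frac{15}{16}\cdot\frac{\sqrt2}3\cdot\frac16>\frac1{14}.
\end{equation}
These statements concern the mean, which already averages over failures of the pilot. They have no exceptional event.

\medskip\noindent\emph{Step 3: exact normalization.}
Let $\theta=1/400$, so that $\|v\|^2\ge2\theta$. Draw two copies $V,V'$ and report heads with probability $(1-\ip V{V'})/2$. This is a coin with $p=(1-\|v\|^2)/2$. Since
\[
p':=\frac{2p}{1-\theta}=\frac{1-\|v\|^2}{1-\theta}\le\frac{1-2\theta}{1-\theta}\le1-\theta ,
\]
(F2) supplies exact $p'$-coins.

We now use the generating function device of the Bernoulli factory literature; see \cite{dhkn}. Draw a negative binomial integer $H$ with
\[
Ex^H=\Big(\frac{\theta}{1-(1-\theta)x}\Big)^{1/2}.
\]
Its mean is less than $200$. Toss $H$ independent $p'$-coins. Let $I=1$ if all are heads, and $I=0$ otherwise. Then
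\[
P(I=1)=\Big(\frac\theta{\|v\|^2}\Big)^{1/2}=\frac1{20\|v\|}.
\]
Draw one more copy $V$. Set $\xi_j=1$ with probability $(1+I\ip{u_j}V)/2$, and $\xi_j=-1$ otherwise. By \eqref{eq:v},
\[
E\xi_j=\frac{\ip{u_j}v}{20\|v\|}=\frac{\ip{u_j}\mu}{20\|\mu\|}.
\]
Repeat this step independently for each $j$. Given $J_0$, the signs have the required product distribution. That distribution does not involve $J_0$, so it is also their unconditional distribution.

\medskip\noindent\emph{Step 4: cost.}
Given $J_0$, Step 3 uses at most $Cq$ copies of $V$ in expectation. By Step 1, one copy costs in expectation at most
\[
C\,4^{\max(J_0,j_*)}\log\big((j_*-J_0)_++2\big)
\]
vectors. Whether a copy is requested is decided before it is generated, so Wald's identity lets us multiply these bounds.

Now average over $J_0$. By \eqref{eq:tail}, $E4^{\max(J_0,j_*)}\le C4^{j_*}$. By \eqref{eq:good}, $P(J_0<j_*-1)\le1/(16q)$. The expected total is therefore at most
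\[
Cq\,4^{j_*}\Big(1+\frac{\log(j_*+2)}q\Big).
\]
By \eqref{eq:pilot}, the initial pilot adds at most $C4^{j_*}\log(16q(j_*+2))$. This proves the bound on the sample size.

All required norms and inner products come from the Gram matrices of single batches, or pairs of batches, and their inner products with the $u_j$. Their number is at most a constant times the sum of the squared batch sizes. Since $16<32$, the same calculation with \eqref{eq:tail} bounds the expectation of this sum by $CT^2$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
(i) If $D$ is not informative, then $D_\rho=D$ for all $\rho$, and invariance is immediate. Otherwise the vectors $Z$ lie in the unit ball and have mean $s\mu_0$, where
\[
\mu_0=(M/b_0,\;E[Y\Gamma(X)])/\sqrt2\ne0 .
\]
By Lemma~\ref{lem:sign}, the expected sample size is finite and the signs are independent. Those for coordinate $(i,j)$ have mean $\omega M_{ij}$, where
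\[
\omega=\frac1{20\sqrt2\,b_0\|\mu_0\|}\ge\frac1{20\sqrt2\,b_0}.
\]
So the distribution of $\hat M$ does not depend on $\rho$. The matrix $\hat B$ uses no labels and is independent of $\hat M$. The output is a fixed function of this pair, which proves (i).

(ii) If $f_D^\circ\neq0$, then $M\ne0$, and the top eigenvalue is simple with an eigenvector having $z_0\ne0$. The output is unchanged when $\hat M$ is replaced by $\hat M/\omega$. Since $(\hat M/\omega,\hat B)\to(M,B)$ in probability, continuity of simple eigenvectors gives (ii).

(iii) Here $C$ depends only on $\alpha,\gamma,\lambda$. A matrix of signs has Frobenius norm $n+2$, and symmetrization does not increase the error. By (F1), with probability at least $1-\delta$,
\[
\|\hat M/\omega-M\|_F+\|\hat B-B\|_F\le\varepsilon':=Cn\sqrt{\log(2/\delta)/m}.
\]
By \eqref{eq:B} and boundedness of $X$, the spectra of $B$ and $\hat B$ lie in $[1/C,C]$. The inverse square root is Lipschitz in operator norm on such matrices. For $\varepsilon'\le1$, therefore,
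\[
\big\|\hat B^{-1/2}(\hat M/\omega)\hat B^{-1/2}-B^{-1/2}MB^{-1/2}\big\|\le C\varepsilon' .
\]
By \eqref{eq:gap} and $L^*\le\kappa/2$, the top eigenvalue of $B^{-1/2}MB^{-1/2}$ is at least $1-c$, and the next is at most $1-2c$. For $\varepsilon'\le1/C$, the Weyl and Davis--Kahan inequalities show that the perturbed top eigenvalue is simple and that the unit eigenvectors agree, up to sign, within $C\varepsilon'$. The same then holds for the generalized eigenvectors.

Theorem~\ref{thm:pop} gives $\lambda\|w^\circ\|^2\le L_D(f_D^\circ)\le\kappa$. So the last coordinate of $z^\circ/\|z^\circ\|$ is at least $(1+\kappa/\lambda)^{-1/2}$. Scaling the last coordinate to $1$ yields $\|\hat f-f_D^\circ\|\le C\varepsilon'$. As $L_D$ is Lipschitz on bounded sets, also $L_D(\hat f)\le L_D(f_D^\circ)+C\varepsilon'$. A large enough $C_1$ gives both accuracy claims.

Finally, the top eigenvalue is at least $1-c\ge1/2$, so $\|M\|_F\ge1/C$ and $\|\mu_0\|\ge1/C$. Lemma~\ref{lem:sign} with $\mu=s\mu_0$ and $q=(n+2)^2m$ gives \eqref{eq:cost}.\qed

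\subsection{Proof of Theorem~\ref{thm:vc}}\label{app:vc}
Identify a classifier with the indicator $h$ of its positive region. Write $R=R_{D,\alpha}$, $\beta=\min(\alpha,1-\alpha)$ and $\tau=1-2\beta$, so that $K_\alpha=2\tau/\beta^2$. Put
\[
S(h)=\alpha Eh+(1-\alpha)(1-Eh)\in[\beta,1-\beta],\qquad G(h)=E[Y(h-1+\alpha)].
\]
A direct calculation gives $G=S-2R$.

\medskip\noindent\emph{The learner.}
Fix $\varepsilon'>0$ and read a sample of fixed size, ignoring its labels. Let $\hat S$ be the empirical version of $S$. Let $\mathcal F_0\subseteq\mathcal F$ contain one classifier for each pattern on the sample, and let $d$ be a deterministic bound on $|\mathcal F_0|$. By VC uniform convergence, the sample size can be chosen so that the following holds with probability at least $1-\delta/2$: $|\hat S-S|\le\varepsilon'$ on $\mathcal F$, and each $h\in\mathcal F$ has an $h_0\in\mathcal F_0$ with $P(h\ne h_0)\le\varepsilon'$.

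Apply Lemma~\ref{lem:sign} to the vectors
\[
Z=\tilde y\,\big((h(x)-1+\alpha)_{h\in\mathcal F_0}/\sqrt d,\ \Gamma(x)\big)/\sqrt2 .
\]
For informative $D$, the signs for coordinate $h$ have mean $\omega G(h)$, where $\omega\ge1/(20\sqrt{2d})$ does not depend on $h$ or $\rho$. Let $\hat G(h)$ be the average of a fixed number of these signs. By Hoeffding's inequality, this number can be chosen so that $|\hat G/\omega-G|\le\varepsilon'$ on $\mathcal F_0$ with probability at least $1-\delta/2$. Return a maximizer $\hat h$ of $\hat G/\hat S$ on $\mathcal F_0$, breaking ties by a fixed rule.

Perfect robustness follows as in Theorem~\ref{thm:main}(i), after conditioning on the unlabeled sample. For every $\mathcal F_0$ we have $\|EZ\|\ge s\|E[Y\Gamma(X)]\|/\sqrt2$, which gives the sample size.

\medskip\noindent\emph{Its risk.}
On the two events above, $\hat h$ minimizes $R/S=(1-G/S)/2$ over $\mathcal F$ up to an error $\zeta\le C(\alpha)\varepsilon'$. Fix $h\in\mathcal F$, and put $\nu=R(h)$ and $r=R(\hat h)-\nu$. We may assume $r>0$. Then
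\begin{equation}\label{eq:r}
r\le\frac\nu\beta\big(S(\hat h)-S(h)\big)_++\zeta .
\end{equation}
If $\nu\ge\beta/2$, this gives $r\le\tau\nu/\beta+\zeta\le K_\alpha\nu^2+\zeta$.

Now let $\nu<\beta/2$, and assume by symmetry that $\alpha\ge1/2$. The difference $E\hat h-Eh$ is at most $P(\hat h=1,Y=-1)+P(h=0,Y=1)$. Hence
\[
S(\hat h)-S(h)=\tau(E\hat h-Eh)\le\tau\Big(\frac{\nu+r}{1-\beta}+\frac\nu\beta\Big).
\]
Substituting in \eqref{eq:r},
\[
r\Big(1-\frac{\tau\nu}{\beta(1-\beta)}\Big)\le\frac{\tau\nu^2}{\beta^2(1-\beta)}+\zeta .
\]
The bracket is at least $1/(2(1-\beta))$, so $r\le K_\alpha\nu^2+2\zeta$. Let $\nu\downarrow R^*$, and choose $\varepsilon'$ so that $2\zeta\le\varepsilon$.

\medskip\noindent\emph{The constant.}
Let $\alpha>1/2$, and suppose the guarantee is attainable with a constant $K$ for all $\varepsilon,\delta$. Take $\varepsilon<\beta$, $\delta<1/2$ and $\rho\in(\beta,1/2)$. Examples from $D^+_\rho$ may be a corruption of $D^+$, for which $R^*=0$. So the learner must predict $+1$ at $x=0$ with probability greater than $1/2$.

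The same examples may instead be clean. Then predicting $+1$ has risk $\alpha\rho$, while $R^*=\beta(1-\rho)$. Therefore
\[
\alpha\rho\le\beta(1-\rho)+K\beta^2(1-\rho)^2+\varepsilon .
\]
Letting $\varepsilon\to0$ and $\rho\to1/2$ gives $K\ge2\tau/\beta^2$. The case $\alpha<1/2$ is symmetric.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Let $P,P'$ be two distributions of one example, and let $\mathcal E$ be an event determined when the learner stops. Wald's identity and the data processing inequality give the standard bound
\begin{equation}\label{eq:kl}
E_P[N]\,\mathrm{KL}(P\|P')\ge\mathrm{kl}(P(\mathcal E),P'(\mathcal E))\ge P(\mathcal E)\log\frac1{P'(\mathcal E)}-\log2 ,
\end{equation}
where $\mathrm{kl}$ is the binary relative entropy.

(a) Let $X$ be uniform on $\{-e_1,e_1\}$, and consider the two distributions with $E[Y\mid x]=0.8x_1\pm\varepsilon$. By \eqref{eq:sym}, both have $L^*\le\frac12(1-0.64/1.2)<\kappa/2$. The intercepts of their classifiers $f^\circ_D$ are
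\[
\pm\frac{\varepsilon}{\sqrt{(0.64+\varepsilon^2)(1+2\lambda)}},
\]
which exceed $\varepsilon$ in absolute value. So the sign of the learned intercept distinguishes the two distributions with error at most $\delta$.

The corrupted label probabilities lie in $[0.05,0.95]$ and differ by $s\varepsilon$. The divergence per example is therefore at most $22s^2\varepsilon^2$. The first inequality in \eqref{eq:kl} gives $22s^2\varepsilon^2EN\ge\mathrm{kl}(1-\delta,\delta)$, which proves (a).

(b) In the setting of (a), \eqref{eq:sym} shows that $D^\pm$ have $L^*\le1/12$ and $f^\circ_{D^\pm}(0)=\pm(1+2\lambda)^{-1/2}$. Those learners thus satisfy the hypothesis.

Let $P_s$ denote probabilities when $X=0$ and the observed labels have mean $s$. The divergence of $P_{\pm s}$ from $P_0$ is at most $s^2$ per example. By Pinsker's inequality, the laws of the first $\lfloor1/(32s^2)\rfloor$ examples under $P_s$ and $P_{-s}$ are within $1/4$ in total variation. The probabilities of predicting $+1$ differ by at least $1/2$, so
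\[
P_s\big(N>1/(32s^2)\big)\ge1/4 .
\]
Letting $s\to0$ gives $P_0(N>t)\ge1/4$ for each fixed $t$. This is the last assertion.

Suppose the limit superior is less than $1/16$, and put $s_j=e^{-j^2}$. For large $j$ we have $E_{s_j}N\le(\log j)/(8s_j^2)$. By Markov's inequality, the event
\[
\mathcal E_j=\big\{1/(32s_j^2)<N\le(\log j)/s_j^2\big\}
\]
has $P_{s_j}(\mathcal E_j)\ge1/8$. Then \eqref{eq:kl} gives $P_0(\mathcal E_j)\ge2^{-8}/j$. These events are disjoint for large $j$, yet their probabilities have a divergent sum, a contradiction.\qed

\section{Details of the negative results}
\subsection{Proof of Theorem~\ref{thm:neg}}\label{app:neg}
Setting the gradient of $L_{D_\rho}$ to zero gives
\[
w_\rho=\Big(E\big[(a\tilde\eta+b(1-\tilde\eta))\bar X\bar X^T\big]+\lambda I\Big)^{-1}E[(\tilde\eta-\alpha)\bar X].
\]
If $\alpha=1/2$ and $\gamma=1$, then $w_\rho=sw_0$. This is the argument of \cite{ms}.

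Let $\alpha\ne1/2$ and $X=0$. The prediction is the sign of $\tilde\eta-\alpha$. Choose $\eta$ near $\alpha$ on the side away from $1/2$, so that $\alpha$ lies strictly between $\eta$ and $\tilde\eta$. The two predictions differ, and their clean risks differ by $|\eta-\alpha|$.

Let $\alpha=1/2$ and $\gamma\ne1$. Take $Y$ uniform and $X=Ye_1$. The formula shows that $f^*_{D_\rho}(x)$ is a positive multiple of
\[
x_1-\frac{s(a-b)}{a+b+2\lambda}.
\]
Since $a\ne b$, the clean and corrupted thresholds are distinct points of $(-1,1)$. Add an atom of small mass $p$ with label $+1$ strictly between them. Both minimizers are continuous in $p$. For small $p>0$, they still classify $\pm e_1$ correctly and disagree at the new atom. Their clean risks differ by $p/2$.\qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
Condition on which of the $m$ labels are flipped. This shows that the expected clean risk is a polynomial in $\rho$ of degree at most $m$. It takes the same value at $m+1$ points, so it is constant. In particular it equals its value at $\rho=1/2$, where the labels are fair coins.

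At $\rho=1/2$, the distributions $D^+$ and $D^-$ generate the same data. Let $p$ be the probability of then predicting $+1$ at $x=0$. The two expected risks are $(1-\alpha)(1-p)$ and $\alpha p$, and the larger is at least $\alpha(1-\alpha)$.\qed

\end{document}
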